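# Parity Is Hard for Rotation-Invariant Kernels but Easy for Rotation-Invariant Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The parity of $d$ uniform bits is a standard example of what a fully connected network with Gaussian weights should be unable to learn. Its tangent kernel needs exponentially many samples, and known lower bounds for gradient descent point the same way. We show that such networks can learn it in polynomial time. Specifically, we prove that:

i) kernel ridge regression needs exponentially many samples with every rotation-invariant kernel;

ii) a plain two-layer softplus network, with every weight and bias drawn from a centered Gaussian, learns the full parity by layerwise noisy gradient descent with polynomial width, data and time; and

iii) with weight normalization, gradient descent on both layers at one constant learning rate learns every target whose Fourier spectrum lies within a bounded distance of degree $0$ or degree $d$.

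The mechanism does not use the labels. The label-independent part of the square loss detects the fourth cumulant of the inputs and turns Gaussian weight vectors into diagonals of the cube. In case (iii) the trained network is again a kernel machine, and it learns in polynomial time every Fourier level that the conservation of learnability allows.

## 1 Introduction

Simon et al. (2023) describe kernel ridge regression (KRR) as a competition among eigenmodes for $n$ units of learnability. One of their applications concerns the full parity $\chi(x)=x_1\cdots x_d$ on $\{\pm1\}^d$. A fully connected neural kernel ranks this function last among $2^{d-1}$ modes, so it receives almost none of the budget.

Does this conclusion describe the network, or only its initial kernel? For the full parity the question is delicate. A parity on $d/2$ bits is hard because the symmetries of the cube map it to exponentially many orthogonal functions. The full parity is mapped only to $\pm\chi$. Its difficulty comes from the larger rotation symmetry of the initial weights, and a network with random $\pm1$ weights learns it easily. With Gaussian weights, however, the labels exert an exponentially weak force on the first layer, and it is hard to see how learning could begin.

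We show that it can begin without the labels. The first layer can find the diagonals of the cube from the inputs alone, and once it has done so the parity is visible. We prove this in two settings:

i) A network with no normalization and centered Gaussian parameters throughout, trained one layer at a time with a tuned schedule.

ii) A weight-normalized network with a Gaussian first layer, trained with no schedule. Here we identify the predictor for every bounded target.

Section 2 fixes notation. Section 3 proves hardness for kernels, and Section 4 states the results for networks and explains the mechanism. Section 5 draws consequences and Section 6 concludes. Complete proofs are in the appendices.

### 1.1 Related work

Bengio et al. (2006) proved that parity is hard for Gaussian kernels. Simon et al. (2023) argued the same for rotation-invariant kernels, using their approximate eigenlearning equations and an eigenvalue ordering due to Yang and Salman (2019).

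Two papers are closest to ours. Abbe and Boix-Adserà (2022) showed that noisy gradient descent on fully connected networks with i.i.d. symmetric initialization can weakly learn only functions with Fourier mass at degree $O(1)$ or $d-O(1)$. Their positive result at high degree uses discrete initial weights. Abbe, Cornacchia, Hązła and Kougang-Yombi (2025) proved that almost-full parities are learned from Rademacher weights and from slight perturbations of them. They also proved that two-layer ReLU networks with Gaussian weights *fail* under the correlation loss. That loss has no label-independent term, so our results are consistent with theirs. They show that the failure does not extend to Gaussian initialization in general.

Other positive results build the coordinates into the initialization (Nachum and Yehudayoff, 2020), change the input distribution (Daniely and Malach, 2020), or wire an algorithm into the network (Abbe and Sandon, 2020). We know of no earlier polynomial-time guarantee for a two-layer network on the uniform full parity from a rotation-invariant initialization.

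Several of our ingredients are borrowed. Recovering a cube from fourth moments is the idea behind independent component analysis (Frieze et al., 1996; Hyvärinen and Oja, 2000). Non-Gaussian inputs are known to localize receptive fields (Ingrosso and Goldt, 2022; Lufkin et al., 2024), and we use the same effect with the opposite sign. The total variation coupling in Appendix C follows the "junk flow" method of Abbe and Sandon, who used it for lower bounds. Appendix D combines a mean-field coupling (Mei et al., 2018) with lazy training (Chizat et al., 2019). As in Glasgow et al. (2025), it separates each neuron's own Hessian from the positive semidefinite interaction between neurons.

## 2 Preliminaries and notation

Inputs are uniform on $\{\pm1\}^d$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the $L^2$ inner product and norm, and $|\cdot|$ for the Euclidean norm. A target expands as $f=\sum_S f_S\chi_S$ with $\chi_S(x)=\prod_{i\in S}x_i$. *Level $j$* is the span of the $\chi_S$ with $|S|=j$.

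The training set $\mathcal D$ consists of $n$ i.i.d. pairs $(x,y)$ with $|y|\le1$ and $\mathbb E[y\mid x]=f(x)$. Networks are trained on the loss $\frac1{2n}\sum_{\mathcal D}(\hat f(x)-y)^2$. The activation is the softplus
$$\sigma(z)=\beta\log(1+e^{z/\beta}),\qquad \beta=4\log d .$$
Our preactivations have size $\sqrt d$, so $\sigma$ is a ReLU with a slightly rounded corner.

Let $\mathbb S$ be the sphere of radius $\sqrt d$, let $\bar v=\sqrt d\,v/|v|$, and let $\varphi$ be the standard normal density. Throughout, $d$ is large, and $\tilde O$ hides powers of $\log d$.

### 2.1 Learnability

For $\|f\|=1$, the learnability of $f$ is $\mathcal L(f)=\mathbb E\langle f,\hat f\rangle$. Simon et al. (2023, Proposition 1 and Theorem 1) prove three facts about KRR:

- For a kernel eigenfunction, $\langle f,\hat f\rangle\in[0,1]$ on every noiseless training set.
- The expected test error is at least $(1-\mathcal L(f))^2$.
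- The learnabilities of an orthonormal basis sum to at most $n$.

## 3 Parity and rotation-invariant kernels

The eigenvalue ordering used by Simon et al. does not hold for every rotation-invariant kernel. For $d=3$ and $t=x\cdot x'/3$, the Legendre kernel $(5t^3-3t)/2$ has eigenvalue $4/27$ on level 1 and $5/9$ on level 3. Exponential hardness nevertheless holds in general.

> **Theorem 1 (Kernels).** Let $K$ be a continuous rotation-invariant positive semidefinite kernel on $\mathbb S$, and let $|S|\ge d/2$. The eigenvalue of $\chi_S$ is at most $6K(x,x)e^{-d/8}$. For every ridge parameter, KRR satisfies
> $$\mathcal L(\chi_S)\le 13\,n^2e^{-d/8}.$$

The proof is in Appendix A.

## 4 Theory

**Sketch of proof.** Consider the mean of a neuron and its correlation with the parity,
$$G_b(v)=\mathbb E\,\sigma(v\cdot x+b),\qquad H_b(v)=\mathbb E\,\chi(x)\sigma(v\cdot x+b).$$
While the network's output has a constant offset, each neuron feels a force proportional to $\nabla G_b$. For Gaussian inputs this force would be radial. On the cube it has a tangential part, smaller by a factor of order $d$, along the gradient of $\sum_i v_i^4$. With the right sign, and with the radius under control, the direction of the neuron obeys
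$$\frac{dv_i}{d\tau}\approx-v_i\Big(v_i^2-\frac1d\sum_l v_l^4\Big).$$
This flow takes a Gaussian vector to its own vector of signs in time $O(\log d)$. At a sign vector $v$, the value $v\cdot x$ determines the parity, and $H_b(v)$ is only polynomially small. The two theorems below control the radius in different ways.

### 4.1 A plain Gaussian network

Let
$$\hat f(x)=a_0+\sum_{j=1}^N a_j\,\sigma(v_j\cdot x+b_j),$$
with independent initial values $v_j\sim\mathcal N(0,I)$, $b_j\sim\mathcal N(0,d)$, $a_0\sim\mathcal N(0,1)$ and $a_j\sim\mathcal N(0,\varepsilon^2)$. Let $b_*$ be an integer within $1$ of $\sqrt{2d/3}$ such that $b_*+d$ is even, and set
$$\eta_1=\frac{3\sqrt d}{2\varphi(b_*/\sqrt d)},\qquad \eta_2=\frac{3\sqrt d}{2\varphi(2b_*/\sqrt d)}.$$
First train the $v_j$ for $2\lceil 7d\log d\rceil$ steps, alternating the learning rates $\eta_1/\varepsilon$ and $\eta_2/\varepsilon$. Then train $a_0,\dots,a_N$ for $T$ steps at rate $\eta$. As in the model used for the lower bounds cited above, each gradient coordinate receives independent Gaussian noise, here of standard deviation $\varepsilon d^{-6}$.

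> **Theorem 2 (Gaussian initialization learns parity).** There are polynomially bounded $N,n,T,1/\varepsilon,1/\eta$ such that, on the target $\chi$, this procedure gives $\|\hat f-\chi\|\le1/d$ with probability $1-o(1)$.

The two learning rates hold the radius on a stable cycle, along which $v\mapsto-v/2\mapsto v$. The proof is in Appendix C.

### 4.2 Joint training of a normalized network

With weight normalization (Salimans and Kingma, 2016), neither the schedule nor the noise is needed. Let
$$\hat f(x)=\frac\alpha N\sum_{j=1}^N a_j\,\sigma\big(\bar w_j\cdot x+\tfrac12\big),$$
with initial values $a_j=1$ and $w_j\sim\mathcal N(0,\rho^2I)$. Train all $a_j$ and $w_j$ together by gradient descent, at rate $\eta N/\alpha^2$, for $(1+T)/\eta$ steps.

> **Theorem 3 (Two-sided spectral bias).** Fix an integer $k\ge1$. Let $A=2k+80$ and $\rho^{-2}=6Ad^2\log d$. There are constants $C_1,C_2,C_3$ depending on $k$, and numbers $\lambda_0,\dots,\lambda_d\ge0$ depending on $d$ and $k$, with
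> $$\lambda_j\ge d^{-45}\binom dj^{-1}\quad\text{whenever }\min(j,d-j)\le k,\tag{1}$$
> such that the following holds. Take $T=d^{C_1}$, $\alpha=d^{C_2}$, and any polynomially bounded integers $N,n,1/\eta\ge d^{C_3}$. For every target $f$, with probability at least $1-1/d$,
> $$\Big\|\hat f-\sum_S\big(1-e^{-T\lambda_{|S|}}\big)f_S\chi_S\Big\|\le d^{-k}\tag{2}$$
> and
> $$\|\hat f-f\|\le\Big(\sum_{k<|S|<d-k}f_S^2\Big)^{1/2}+2d^{-k}.\tag{3}$$

The proof is in Appendix D.

### 4.3 Interpretation

Equation (2) says that the network is, up to a small error, a linear learner. Its eigenmodes are the parities and their learnabilities are $1-e^{-T\lambda_{|S|}}$, so the modewise picture of Simon et al. remains valid.

The eigenvalues, however, are not those of the initial kernel. By Theorem 1 they are not those of any rotation-invariant kernel of polynomial size. The network builds a new kernel while it cancels its initial output, and then fits the labels with that kernel. Large width does not prevent this, since $N$ may be any fixed polynomial, however much larger than $n$.

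## 5 Vignettes

### 5.1 The conservation law is the only obstruction

Suppose a kernel is invariant under the signed permutations of the coordinates. All $\binom dj$ parities of level $j$ then have the same learnability, which the conservation law bounds by $n/\binom dj$. With polynomially many samples, only levels at bounded distance from $0$ or $d$ can be learned. Theorem 3 reaches each of them.

Abbe and Boix-Adserà (2022) prove the corresponding restriction for noisy gradient descent. Our proof allows inverse-polynomial errors in every gradient, so it also applies in that model. The class of parities that they identify as learnable is therefore learnable from a rotation-invariant initialization.

### 5.2 Subtracting the initial function destroys learning

Experiments on wide networks, including those of Simon et al., often subtract the initial function from the output. This can matter a great deal.

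**Corollary 4.** *In Theorem 3, subtract the initial function from $\hat f$ throughout training and testing, and change nothing else. On the target $\chi$, the result satisfies $\|\hat f\|\le2d^{-k}$ with probability at least $1-1/d$.*

The proof is at the end of Appendix D.

### 5.3 Hidden coordinates

Both training procedures commute with rotations. Theorems 2 and 3 therefore hold unchanged if every input is multiplied by an unknown orthogonal matrix. The constructions based on $\pm1$ initial weights require the axes to be known.

## 6 Conclusions

Rotation invariance makes parity exponentially hard for kernel regression, but not for gradient descent on two-layer networks. An exponentially small initial gradient from the labels does not imply hardness, because the rest of the loss can move the weights to where the labels are visible.

Our exponents are large and unoptimized. The initialization scales are chosen for the proofs, and the rounded corner of $\sigma$ is used essentially. We do not settle the case of an unnormalized ReLU network trained with small steps from default scales, and we do not claim that such a network learns parity.

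## Appendix A. Proofs: rotation-invariant kernels

By Schoenberg (1942), $K(x,x')=\sum_l c_lQ_l(x\cdot x'/d)$ with $c_l\ge0$. Here the $Q_l$ are Gegenbauer polynomials with $Q_l(1)=1$, and each is a positive semidefinite kernel. Let $K_+$ be the part with $l\ge d/2$, and let $c_+=K_+(x,x)$. Terms of degree below $|S|$ do not contribute to the eigenvalue $\lambda_S$. If $c_+=0$, then $\lambda_S=\mathcal L(\chi_S)=0$, so assume $c_+>0$.

Laplace's formula gives $Q_l(t)=\mathbb E(t+iu\sqrt{1-t^2})^l$, where $u$ is a coordinate of a uniform unit vector in $\mathbb R^{d-1}$. The base has modulus at most $1$, and squared modulus at most $7/16$ when $|t|,|u|\le\frac12$. Hence for $|t|\le\frac12$ and $l\ge d/2$,
$$|Q_l(t)|\le(7/16)^{d/4}+2e^{-(d-1)/8}\le4e^{-d/8}.$$
Hoeffding's inequality gives $\mathbb P(|x\cdot x'|>d/2)\le2e^{-d/8}$. Therefore $\lambda_S\le\mathbb E|K_+(x,x')|\le6c_+e^{-d/8}$.

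The bound on $\mathcal L$ is trivial unless $8ne^{-d/8}\le1$. With probability at least $1-n^2e^{-d/8}$, all pairs of training inputs satisfy $|x\cdot x'|\le d/2$. Diagonal dominance then gives $K_{\mathcal{DD}}\succeq(K_+)_{\mathcal{DD}}\succeq\frac12c_+I$. With ridge $\delta$ and label vector $\mathbf y$,
$$\langle\chi_S,\hat f\rangle=\lambda_S\,\mathbf y^\top(K_{\mathcal{DD}}+\delta I)^{-1}\mathbf y\le12ne^{-d/8}.$$
On the complementary event this quantity is at most $1$. ∎

## Appendix B. Proofs: a single neuron

The function $\sigma''$ is a logistic density, with characteristic function $g(t)=\pi\beta t/\sinh(\pi\beta t)$. Integrating twice,
$$\sigma(z)=\sigma(0)+\frac z2+\frac1\pi\int_0^\infty g(t)\,\frac{1-\cos tz}{t^2}\,dt.\tag{4}$$
So for $|S|=j\ge2$,
$$\langle\chi_S,\sigma(v\cdot x+b)\rangle=-\frac1\pi\int_0^\infty\frac{g(t)}{t^2}\cos\Big(tb+\frac{j\pi}2\Big)\prod_{i\in S}\sin tv_i\prod_{i\notin S}\cos tv_i\,dt.\tag{5}$$
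The function $g$ is decreasing, and $g(t)\sim2\pi\beta t\,d^{-4\pi t}$ for fixed $t>0$. In particular,
$$\int_{0.4}^\infty g=O(d^{-5}),\qquad g(\pi/2)\ge d^{-19.8},\qquad g(\pi)\le d^{-39}.$$

For $v\in\mathbb S$ let $m_r=\frac1d\sum_iv_i^r$, and define
$$\mathcal V=\{v\in\mathbb S:\ \max_i|v_i|\le2\log d,\ m_4\le4,\ m_6\le20\}.$$
Call $v$ *typical* if $\max_i|v_i|\le\log d$, $m_4\le3.5$ and $m_6\le16$. Call it *good* if, in addition, $\min_i|v_i|\ge1/(2d)$.

A uniform point of $\mathbb S$ is typical with probability $1-d^{-\omega(1)}$, by Gaussian tails and Hoeffding's inequality for truncated powers. It is good with probability at least $\frac12$, by a union bound, since each coordinate has density at most $\varphi(0)+o(1)<0.41$.

### B.1 The landscape

**Lemma 5.** *Let $R=|v|\in[\sqrt d/4,2\sqrt d]$ and $\bar v\in\mathcal V$. There are numbers*
$$I_0=\frac{\varphi(b/R)}R+\tilde O(d^{-3/2}),\qquad I_2=\Big(1-\frac{b^2}{R^2}\Big)\frac{\varphi(b/R)}{R^3}+\tilde O(d^{-5/2})$$
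*such that, for all $i$ and all unit vectors $u\perp v$:*

*(a)* $\partial_iG_b(v)=v_i\big(I_0+\frac13I_2v_i^2+\tilde O(d^{-5/2})\big)$;

*(b)* $u^\top\nabla^2G_b(v)\,u=I_0+I_2\sum_iv_i^2u_i^2+\tilde O(d^{-5/2})$;

*(c)* $\partial_iH_b(v)=O(d^{-5})$.

*Proof.* By (4),
$$\partial_iG_b=\frac1\pi\int_0^\infty g(t)\cos(tb)\frac{\sin tv_i}t\prod_{l\ne i}\cos tv_l\,dt,$$
$$\nabla^2G_b=\frac1\pi\int_0^\infty g(t)\cos(tb)\,\mathbb E[\cos(tv\cdot x)xx^\top]\,dt.$$
Put $t_1=\log d/\sqrt d$ and split each integral into three ranges.

For $t\ge0.4$, use $|\sin tv_i|\le t|v_i|$ and the fact that the matrix in the second integrand has norm at most $1$. The contributions are $O(|v_i|d^{-5})$ and $O(d^{-5})$.

For $t_1\le t\le0.4$, the inequality $\sin^2z\ge z^2-z^4/3$ and $m_4(\bar v)\le4$ give $\sum_l\sin^2tv_l\ge t^2R^2/7$. Since $|\cos z|\le e^{-\frac12\sin^2z}$, any product of at least $d-2$ of the cosines is $d^{-\omega(1)}$. This range is negligible.

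For $t\le t_1$, let $P(t)=\prod_l\cos tv_l$ and define
$$I_p=\frac1\pi\int_0^{t_1}g(t)\cos(tb)P(t)\,t^p\,dt.$$
Here $gP=e^{-R^2t^2/2}(1+\tilde O(1/d))$, which gives the stated values of $I_0$ and $I_2$. Let $z_i=\tan tv_i=tv_i+\frac13t^3v_i^3+O(t^5|v_i|^5)$. The first integrand is $g\cos(tb)Pz_i/t$, which proves (a). The matrix in the second is $P\,(I+\operatorname{diag}(z_i^2)-zz^\top)$. Since $(u\cdot z)^2\le|z-tv|^2=\tilde O(d^{-2})$, (b) follows.

For (c), equation (5) gives $|\partial_iH_b|\le\int_0^\infty g(t)t^{-1}\prod_{l\ne i}|\sin tv_l|\,dt$. By the AM–GM inequality the product is at most $(2.1t)^{d-1}$, so the range $t\le0.4$ is exponentially small. The rest is $O(d^{-5})$. ∎

### B.2 Flattening

**Lemma 6.** *Let $v(\tau)$, $0\le\tau\le\tau_1\le\log^2d$, be a Lipschitz path on $\mathbb S$ with $v(0)$ typical. Suppose that, while $v\in\mathcal V$,*
$$\frac{dv_i}{d\tau}=-v_i(v_i^2-m_4+e_i),\qquad e_i=\tilde O(1/d).\tag{6}$$
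*Then $\max_i|v_i|\le\log d$, $m_4\le3.6$ and $m_6\le17$ throughout, and no coordinate changes sign. If $v(0)$ is good, then $|v_i|\ge1/(3d)$ throughout, and $|v_i|=1+\tilde O(1/d)$ for $\tau\ge3\log d$.*

*Proof.* A coordinate of size $\log d$ moves toward zero. For $r=4,6$,
$$m_r'=-r(m_{r+2}-m_4m_r)+\tilde O(1/d).$$
Chebyshev's association inequality with weights $v_i^2/d$ gives $m_{r+2}\ge m_4m_r$. So these moments increase by at most $o(1)$, and the path stays in $\mathcal V$. Signs are preserved because $v_i'$ is a bounded multiple of $v_i$.

Let $q'=2-2m_4q$ with $q(0)=1$. Since $1\le m_4\le4$, we have $\frac14\le q\le1$. For good $v(0)$, the difference $z_i=v_i^{-2}-q$ satisfies
$$z_i'=-2(m_4-e_i)z_i+2e_iq.$$
Hence $|z_i|\le4d^2e^{-\tau}+\tilde O(1/d)$, which gives $|v_i|\ge1/(3d)$. For $\tau\ge3\log d$, all the $v_i^2$ agree up to $\tilde O(1/d)$, and their mean is $1$. ∎

### B.3 Fourier coefficients near a diagonal

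**Lemma 7.** *(a) For every $\omega\in\{\pm1\}^d$ and every $S$,*
$$\langle\chi_S,\sigma(\omega\cdot x+\tfrac12)\rangle^2\ge d^{-44}\binom d{|S|}^{-1}.$$
*(b) If $|v_i|=1+\tilde O(1/d)$ for all $i$ and $|b-b_*|\le d^{-1/2}$, then $|H_b(v)|\ge d^{-21}$.*

*Proof of (a).* We may take $\omega=(1,\dots,1)$. Let $j=|S|$. For $j=0$ the coefficient exceeds $1$. For $j=1$ it is at least $\frac12$, because $\sigma'(\frac12+z)+\sigma'(\frac12-z)\ge1$.

For $j\ge2$, by (5) its modulus is $\pi^{-1}|\int_0^\infty WM|$. Here $M(t)=\sin^jt\cos^{d-j}t$, and $W(t)$ is $g(t)t^{-2}\cos(t/2)$ for even $j$ and $g(t)t^{-2}\sin(t/2)$ for odd $j$. In both cases $tW(t)$ is positive and decreasing on $(0,\pi)$. Thus for $0<t<\pi/2$,
$$W(t)-W(\pi-t)\ge(1-2t/\pi)W(\pi/2)\ge\tfrac2\pi W(\pi/2)\cos^2t .$$
Let
$$B_j=\int_0^{\pi/2}M=\frac{\Gamma(\frac{j+1}2)\Gamma(\frac{d-j+1}2)}{2\Gamma(\frac d2+1)}.$$
Then $\int_0^{\pi/2}M\cos^2t\,dt=B_j\frac{d-j+1}{d+2}$. Using $|M(\pi-t)|=M(t)$ and the periodicity of $|M|$,
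$$\int_0^\pi WM\ge\frac{2W(\pi/2)}{\pi(d+2)}B_j,\qquad\Big|\int_\pi^\infty WM\Big|\le g(\pi)B_j\sum_{l\ge2}\frac4{\pi^2l^2}.$$
The coefficient therefore has modulus at least $d^{-21}B_j$. The duplication formula and $\Gamma(z+\frac12)\le\sqrt z\,\Gamma(z)$ give $B_j^2\binom dj\ge d^{-2}$.

*Proof of (b).* We may take all $v_i>0$ and use (5). The range $t>\pi$ contributes at most $g(\pi)$. The part of $(0,\pi]$ with $|t-\pi/2|>\log d/\sqrt d$ contributes $d^{-\omega(1)}$: two sine factors cancel $t^{-2}$, and each of the others has modulus at most $\cos(\log d/(2\sqrt d))$.

In the remaining range put $t=\pi/2+z/\sqrt d$. The product of sines is $e^{-z^2/2}(1+o(1))$, and $g(t)t^{-2}$ is constant up to a factor $1+o(1)$. Since $b_*+d$ is even, the cosine is $\pm\cos(z\sqrt{2/3})+o(1)$. Hence
$$|H_b(v)|=(1+o(1))\,4\pi^{-3}g(\pi/2)\sqrt{2\pi/d}\;e^{-1/3}\ge d^{-21}.\qquad∎$$

### B.4 Sampling error

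**Lemma 8.** *Let $q(z;x,y)$ have $O(d)$ components, where $z$ ranges over a polynomially bounded subset of $\mathbb R^{O(d)}$. Suppose $q$ is polynomially bounded and polynomially Lipschitz in $z$. If $n$ exceeds a suitable polynomial, then with probability $1-d^{-\omega(1)}$ the empirical and population means of $q$ differ by at most $n^{-1/3}$ for all $z$.*

*Proof.* A $1/n$-net has $\exp(O(d\log(nd)))$ points. Hoeffding's inequality and a union bound give a uniform error of $\operatorname{poly}(d)\sqrt{\log n/n}$. ∎

Each gradient below is a weighted sum of such terms, each involving at most two neurons.

## Appendix C. Proofs: the plain network

Take $N=d^{60}$ and write $\tilde a_j=a_j/\varepsilon$. Condition on the initial $a_0$, and assume $(\log d)^{-1/2}\le|a_0|\le\log d$, which has probability $1-o(1)$.

### C.1 Decoupling

The population gradient with respect to $v_j$ is $\varepsilon\tilde a_j(a_0\nabla G_{b_j}-\nabla H_{b_j})(v_j)$, plus a term coming from the output of the hidden units. That term is at most $\varepsilon^2\operatorname{poly}(d)$ while the $\tilde a_j,b_j,v_j$ are polynomially bounded.

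Define an *ideal run* that uses population gradients throughout and omits this term in the first stage. In that stage its neurons are i.i.d., and each evolves by
$$v^+=v-\eta_l\,\tilde a\,\big(a_0\nabla G_b(v)-\nabla H_b(v)\big)+\eta_l\,d^{-6}\xi,\qquad\xi\sim\mathcal N(0,I),\tag{7}$$
with $l$ alternating between $1$ and $2$.

The parameters of the ideal run are polynomially bounded with probability $1-o(1)$. In the first stage this holds because $|\nabla G_b|,|\nabla H_b|\le1$. In the second it holds because small gradient steps on a convex quadratic are nonexpansive.

Two Gaussians with covariance $s^2I$ and means at distance $\delta$ have total variation distance at most $\delta/s$. Couple the true and ideal runs one step at a time. By Lemma 8, the probability that they ever differ is at most
$$\operatorname{poly}(d)\,\varepsilon+\operatorname{poly}(d,T)\,\varepsilon^{-1}n^{-1/3}+o(1).$$
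We choose $\varepsilon$ first, then $\eta$ and $T$ as in C.3, and finally $n$, so that this is $o(1)$. It remains to analyze the ideal run.

### C.2 Many neurons reach a diagonal

Call a neuron *selected* if initially
$$|\tilde aa_0-1|\le1/d,\qquad|b-b_*|\le d^{-1/2},\qquad\big||v|/\sqrt d-1\big|\le1/d,\qquad\bar v\text{ is good},$$
and all its first-stage noise variables satisfy $|\xi_i|\le\log d$. These events are independent, with probabilities $\Omega(d^{-1.6})$, $\Omega(d^{-1})$, $\Omega(d^{-1/2})$, at least $\frac12$, and $1-o(1)$. So a neuron is selected with probability at least $d^{-4}$.

Fix a selected neuron. Suppose that the hypotheses of Lemma 5 hold and that $\min_i|\bar v_i|\ge1/(4d)$. The label term and the noise in (7) are then $O(d^{-4})$ in each coordinate, so
$$v_i^+=v_i\big(1-\eta_lI_0'-\tfrac13\eta_lI_2v_i^2+\tilde O(d^{-2})\big),\tag{8}$$
where $I_0'=\tilde aa_0I_0=\varphi(b/R)/R+\tilde O(d^{-3/2})$ does not depend on $i$.

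**The radius.** Put $r=|v|/\sqrt d$ and $b_0=b_*/\sqrt d$. By (8), $r^+=\Psi_l(r)+\tilde O(1/d)$, where
$$\Psi_l(r)=\big|r-\eta_ld^{-1/2}\varphi(b_0/r)\big|.$$
The learning rates were chosen so that $\Psi_1(1)=\frac12$ and $\Psi_2(\frac12)=1$. Moreover $|\Psi_1'(1)|=|1-\frac32b_0^2|=O(d^{-1/2})$, and $\Psi_2'$ is bounded near $\frac12$. So $\Psi_2\circ\Psi_1$ contracts by a factor $\frac12$ on a fixed neighborhood of $1$. The radius therefore alternates between $1+\tilde O(1/d)$ and $\frac12+\tilde O(1/d)$, with errors that do not accumulate.

**The direction.** On the first step of a cycle, $\eta_1I_0'=\frac32+\tilde O(1/d)$. On the second, $\eta_2I_0'=3+\tilde O(1/d)$. Up to negative factors common to all coordinates and errors $\tilde O(d^{-2})$, the two steps multiply $v_i$ by
$$1+(1-b_0^2)\frac{\bar v_i^2}d\qquad\text{and}\qquad1+\frac{1-4b_0^2}2\cdot\frac{\bar v_i^2}d .$$
Let $h=(3b_0^2-\frac32)/d=(\frac12+o(1))/d$. After normalization, one cycle acts as
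$$\bar v_i\mapsto\bar v_i\big(1-h(\bar v_i^2-m_4+\tilde O(1/d))\big).$$
Each coordinate changes by a relative amount $\tilde O(1/d)$. Joining successive points by great-circle arcs, each traversed in time $h$, therefore gives a path satisfying (6).

Lemma 6 and the radial estimate keep the neuron strictly inside the region assumed for (8), including at the intermediate steps. This closes the induction on cycles. After $\lceil7d\log d\rceil$ cycles, $\tau\ge3\log d$, and so $|v_i|=1+\tilde O(1/d)$. Lemma 7(b) gives $|H_b(v)|\ge d^{-21}$.

### C.3 The output layer

For a neuron at the end of the first stage, let $Z=\operatorname{sgn}H_b(v)$ if $|v|,|b|\le2\sqrt d$, and let $Z=0$ otherwise. By C.2,
$$\bar H:=\mathbb E[ZH_b(v)]\ge d^{-25}.$$
Flipping an even number of coordinates preserves $G_b$, $H_b$, $Z$ and the law of the process (7). So the function $x\mapsto\mathbb E[Z\sigma(v\cdot x+b)]$ depends only on $\chi(x)$. It therefore equals $c+\bar H\chi(x)$, with $c=O(\sqrt d)$.

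Set $a_0^*=-c/\bar H$ and $a_j^*=Z_j/(N\bar H)$. By independence, the network with these output weights has expected squared error $O(d/(N\bar H^2))=O(d^{-9})$.

The population loss $\mathcal R(a)=\frac12\|\hat f-\chi\|^2$ is a convex quadratic with polynomially bounded Hessian. If $\eta$ is below the inverse of that bound, the standard estimate for gradient descent, together with the variance contributed by the noise, gives
$$\mathbb E\,\mathcal R(a(T))\le\mathcal R(a^*)+\frac{|a(0)-a^*|^2}{2\eta T}+\frac{\eta(N+1)\varepsilon^2d^{-12}}2 .$$
Polynomial choices of $1/\eta$ and $T$ make the last two terms at most $d^{-9}$. Markov's inequality proves Theorem 2. ∎

## Appendix D. Proofs: the normalized network

Constants in this appendix may depend on $k$. Write $\theta_j=(a_j,w_j)$ and
$$\psi(a,w)(x)=a\,\sigma(\bar w\cdot x+\tfrac12),\qquad F_\theta=\frac1N\sum_j\psi(\theta_j),\qquad\hat f=\alpha F_\theta .$$
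On $\Omega=\{|a|\le2,\ \frac12\le|w|/(\rho\sqrt d)\le2\}$, the function $\psi(\cdot)(x)$ and its first two derivatives are bounded by $D=d^4$ for every $x$.

Condition each initial $w_j$ on the event that $\bar w_j$ is typical and $|w_j|^2/(\rho^2d)\in[\frac12,2]$. This discards probability $d^{-\omega(1)}$. The neurons remain i.i.d., and their law is invariant under signed permutations.

Assign duration $\eta$ to each gradient step and interpolate linearly. While the neurons remain in $\Omega$, the discretization error in the velocity is $O(\eta D^4)$, and the sampling error is $O(n^{-1/3})$ by Lemma 8. So, for $C_3$ large in terms of $C_2$,
$$\big|\dot\theta_j+\langle F_\theta-f/\alpha,\nabla\psi(\theta_j)\rangle\big|\le\alpha^{-2}\qquad\text{for all }j.\tag{9}$$
We use nothing else about the algorithm.

### D.1 The label-free mean-field flow

Let $G=G_{1/2}$, $\bar G=\sqrt{d/2\pi}$ and $\mu=\bar G/(3d^2)$. On $\mathcal V$ we have $G=\bar G+O(\log d)$, by the Wasserstein form of the Berry–Esseen theorem and $|\sigma(z+\frac12)-z_+|\le\beta+1$. Lemma 5 gives the gradient and Hessian of $G$ along $\mathbb S$:
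$$(\operatorname{grad}G)_i=\mu v_i\big(v_i^2-m_4+\tilde O(1/d)\big),$$
$$\operatorname{Hess}G[u,u]=\mu\Big(3\sum_iv_i^2u_i^2-m_4+\tilde O(1/d)\Big)\tag{10}$$
for unit $u\perp v$.

The flow $\Phi_\tau$ of $-\mu^{-1}\operatorname{grad}G$ thus satisfies (6). Every sign vector is a critical point, by symmetry. Within geodesic distance $0.1$ of it, (10) gives $\operatorname{Hess}G\succeq\mu I$. Combining this with Lemma 6, for good $v$,
$$|\Phi_\tau(v)-\operatorname{sgn}v|\le d^3e^{-\tau}\qquad(3\log d\le\tau\le\log^2d).\tag{11}$$

Let $U(a,w)=aG(\bar w)=\langle1,\psi(a,w)\rangle$, and run one neuron by $d\theta/ds=-\nabla U$. Then $|w|$ is constant, $da/ds=-G(\bar w)$, and
$$\bar w(s)=\Phi_{\tau(s)}(\bar w(0)),\qquad\tau(s)=\kappa\mu\int_0^sa,\qquad\kappa=d/|w|^2 .$$
Our choice of $\rho$ gives $\kappa\mu\in[1,4]\cdot\bar GA\log d$. For $s\le1.5/\bar G$, a continuity argument using Lemma 6 gives
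$$a(s)=1-\bar Gs\,(1+\tilde O(d^{-1/2})),\qquad0\le\tau(s)\le3A\log d .$$

Let $m(s)=\mathbb E\,U(\theta(s))$, the expectation being over the initial neuron. Then $m'=-\mathbb E|\nabla U|^2\le-\mathbb EG^2\le-d/7$. So $m$ has a unique zero, at $s_*=(1+\tilde O(d^{-1/2}))/\bar G$. On $[0,s_*]$ we have $-\tilde O(d^{-1/2})\le a\le1$, and $\tau(s_*)\ge\frac13A\log d$.

Now change time by $\dot s=m(s)$, $s(0)=0$. Write $m_t=m(s(t))$, and let $\vartheta_j(t)$ be the resulting path of neuron $j$. Then
$$\dot\vartheta_j=-m_t\nabla U(\vartheta_j),\qquad0\le m_t\le\sqrt d\,e^{-dt/7},\qquad\int_0^\infty m_t\,dt=s_* .$$
These paths are i.i.d. Their law is invariant under sign flips, so $\mathbb E\,\psi(\vartheta_j(t))(x)=m_t$ for every $x$. Put $\theta_j^*=\vartheta_j(\infty)$. Then $\mathbb E\,\psi(\theta_j^*)=0$ and $|\vartheta_j(1)-\theta_j^*|=e^{-\Omega(d)}$.

### D.2 The new kernel

Define $\Theta(x,x')=\mathbb E[\nabla\psi(\theta^*_1)(x)\cdot\nabla\psi(\theta^*_1)(x')]$. It is invariant under signed permutations, so $\Theta\chi_S=\lambda_{|S|}\chi_S$ for some $\lambda_j\ge0$. Keeping only the derivative in $a$,
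$$\lambda_{|S|}\ge\mathbb E\,\langle\chi_S,\sigma(\bar w^*\cdot x+\tfrac12)\rangle^2 .$$
With probability at least $\frac12$ the initial direction is good. By (11), $\bar w^*$ is then within $d^{3-A/3}\le\frac12d^{-22-k/2}$ of a sign vector. The inner product above is $1$-Lipschitz in $\bar w^*$, so Lemma 7(a) proves (1).

### D.3 The network follows the flow

A Lipschitz bound would amplify errors exponentially over this flow. We use a one-sided bound instead. At every point within $1/D$ of some $\vartheta_j(t)$,
$$\nabla^2U\succeq-O(\kappa\mu)\,I.\tag{12}$$
To see this, note that such points have $\bar w\in\mathcal V$, and examine each block:

- The tangential block is $a\kappa\operatorname{Hess}G$. It obeys the bound by (10), because $-\tilde O(d^{-1/2})\le a\le2$.
- The radial–tangential block and the $a$–$w$ block have norms at most $2\sqrt\kappa\,|\operatorname{grad}G|/|w|$ and $\sqrt\kappa\,|\operatorname{grad}G|$. Both are $O(\kappa\mu)$, because $m_6\le20$ gives $|\operatorname{grad}G|=O(\mu\sqrt d)$.
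- The remaining blocks vanish.

Thus $m_t\nabla^2U\succeq-\ell(t)I$ near $\vartheta_j(t)$, where $\int_0^\infty\ell=O(\bar Gs_*\log d)=O(\log d)$.

Let $\delta_j=\theta_j-\vartheta_j$ and $\Delta^2=\frac1N\sum_j|\delta_j|^2$. Put $\zeta(t)=\|F_{\vartheta(t)}-m_t\|$ and $e=F_\theta-f/\alpha-m_t$. Since $\mathbb E\zeta^2\le D^2/N$, for large $C_3$ we have $\int_0^1\zeta^2\le\alpha^{-2}$ with probability at least $1-d^{-2}$.

Work on $[0,1]$, up to the first time some $|\delta_j|$ reaches $1/D$. By (9), up to an error of norm at most $\alpha^{-2}$,
$$\dot\delta_j=-m_t\big(\nabla U(\theta_j)-\nabla U(\vartheta_j)\big)-\langle e,\nabla\psi(\theta_j)\rangle.\tag{13}$$
Taylor's theorem gives
$$\frac1N\sum_j\nabla\psi(\theta_j)\cdot\delta_j=e+z,\qquad\|z\|\le\zeta+\alpha^{-1}+D\Delta^2 .$$
Multiply (13) by $\delta_j$ and average over $j$. The interaction term becomes $-\langle e,e+z\rangle\le\|z\|^2/4$. Using $D\Delta\le1$, we obtain
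$$\frac d{dt}\Delta^2\le(2\ell+3)\Delta^2+3(\zeta^2+\alpha^{-2}).$$
Grönwall's inequality gives $\Delta\le d^{O(1)}/\alpha$.

For an individual neuron, (13) and $\|e\|\le D\Delta+\zeta+\alpha^{-1}$ give
$$\frac d{dt}|\delta_j|\le\ell|\delta_j|+D(D\Delta+\zeta+\alpha^{-1})+\alpha^{-2}.$$
A second application of Grönwall's inequality gives $\max_j|\delta_j|\le d^{O(1)}/\alpha$. The exponent depends only on $k$, so for large $C_2$ the threshold $1/D$ is never reached. We conclude that
$$\max_j|\theta_j(1)-\theta_j^*|\le d^B/\alpha\tag{14}$$
for an integer $B$ that does not depend on $C_1$, $C_2$ or $C_3$.

### D.4 The network fits the labels

Choose $C_1=2B+2k+50$ and $C_2=4(B+14+2C_1)$, and then choose $C_3$ large. For $u=(u_j)_j$, write $|u|_2^2=\frac1N\sum_j|u_j|^2$ and $|u|_\infty=\max_j|u_j|$. Define
$$Ju=\frac1N\sum_j\nabla\psi(\theta_j^*)\cdot u_j .$$
Its adjoint for $|\cdot|_2$ is $(J^*r)_j=\langle r,\nabla\psi(\theta_j^*)\rangle$. By independence,
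$$\mathbb E\|JJ^*-\Theta\|_{\rm HS}^2\le D^4/N,\qquad\mathbb E\|F_{\theta^*}\|^2\le D^2/N .$$
So both norms are at most $\alpha^{-2}$ with probability at least $1-2d^{-2}$.

Put $u(t)=\alpha(\theta(1+t)-\theta^*)$. By (14), $|u(0)|_\infty\le d^B$. While $|u|_\infty\le\alpha^{1/4}$, Taylor's theorem and (9) give
$$\|\hat f-Ju\|=O(D\alpha^{-1/2}),\qquad|\dot u+J^*(Ju-f)|_\infty=O(D^2\alpha^{-1/2}).\tag{15}$$
Since $J^*J\succeq0$, it follows that $|u(t)|_2\le d^B+t(D+1)$. Also $|\dot u|_\infty\le D^2|u|_2+D+1$. Hence $|u|_\infty\le d^{B+13}T^2<\alpha^{1/4}$, and (15) holds on all of $[0,T]$.

Applying Duhamel's formula to $Ju-f$, we find at the end of training
$$\hat f=f-e^{-TJJ^*}f+e^{-TJJ^*}Ju(0)+O(TD^3\alpha^{-1/2}).$$
The singular value decomposition gives $\|e^{-TJJ^*}J\|\le T^{-1/2}$, so the third term has norm at most $d^BT^{-1/2}=d^{-k-25}$. Moreover $\|e^{-TJJ^*}-e^{-T\Theta}\|\le T\alpha^{-2}$. This proves (2), with total failure probability $O(d^{-2})$.

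By (1), $T\lambda_j\ge d^5$ whenever $\min(j,d-j)\le k$. This gives (3) and completes the proof of Theorem 3. ∎

**Proof of Corollary 4.** Condition the initial weights only on their norms, so that their law stays rotation invariant. Replace $F_\theta$ by $F_\theta-F_{\theta(0)}$. Estimate (9) holds as before.

Apply D.4 from time $0$ to time $1+T$, with $\theta^*=\theta(0)$ and $u(0)=0$. This gives $\|\hat f-(I-e^{-(1+T)\Theta_0})\chi\|\le d^{-k}$, where $\Theta_0$ is the expected initial tangent kernel. That kernel is continuous and rotation invariant, with $\Theta_0(x,x)\le D^2$. By Theorem 1 its eigenvalue on $\chi$ is at most $6D^2e^{-d/8}$, and so $\|\hat f\|\le2d^{-k}$. ∎
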